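# Inexact proximal point methods for equilibrium problems: unbounded regularization in Banach spaces and sharp last-iterate rates in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two inexact proximal point methods of Iusem and Nasri for solvable equilibrium problems, whose convergence theorem requires bounded regularization coefficients $\gamma_j$. For Bregman distances that are symmetric up to a constant, we replace boundedness by a weaker condition, and prove that this condition is necessary already for the class of pseudomonotone problems in Hilbert spaces. For monotone problems in Hilbert spaces with quadratic regularization, the exact condition is $\sum\gamma_j^{-2}=\infty$. In this last setting, with coefficients bounded and bounded away from zero, the residual at iteration $N$ is $O(N^{-1/2})$ for the projection method and $O(N^{-(1-\sigma)/2})$ for the extragradient method, where $\sigma$ is the relative error tolerance. Both exponents are optimal.

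**Keywords:** Bregman distance, Equilibrium problem, Last-iterate convergence, Proximal point method, Relative errors.

## 1 Introduction

Throughout the paper, $K$ is a nonempty closed convex subset of a real reflexive Banach space $B$, and $f:K\times K\to\mathbb R$ has the following properties.

- **P1:** $f$ vanishes on the diagonal.
- **P2:** Each function $f(x,\cdot)$ is convex and lower semicontinuous.
- **P3:** Each function $f(\cdot,y)$ is upper semicontinuous.

The equilibrium problem $\mathrm{EP}(f,K)$ asks for a point of
$$S=\{x\in K: f(x,y)\ge0\ \ \forall y\in K\}.$$
Variational inequalities, convex minimization and Nash equilibria fit this format [2].

The proximal point method [15] solves a sequence of regularized problems, the $j$-th with coefficient $\gamma_j>0$. Solodov and Svaiter [16, 17] found that a constant relative error is admissible if each subproblem is followed by a projection or an extragradient step. Iusem and Gárciga Otero [10] carried both methods to Banach spaces, and Iusem and Nasri [11] to equilibrium problems. As in [11], we call them Algorithms I and II. At iteration $j$, each produces a point $\tilde x^j\in K$ and a *residual* $v^j\in B^*$ such that
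$$f(\tilde x^j,y)\ge\langle v^j,y-\tilde x^j\rangle\qquad\forall y\in K.$$

The main result of [11] (Theorems 5.5 and 5.8) concerns solvable problems with generalized monotonicity properties, and assumes that $\{\gamma_j\}$ is bounded. It shows that $\{\tilde x^j\}$ solves the problem asymptotically. Further assumptions on $f$ and on the regularizing function give optimality and uniqueness of the weak cluster points. No rate is obtained. Strongly convergent modifications were later given in [13, 18]. The recent paper [4] treats star-monotone operators in Hilbert spaces with absolute errors, and obtains rates under strong star monotonicity.

More is known for *exact* steps and monotone operators in Hilbert spaces. Brézis and Lions [3] proved weak convergence when $\sum\gamma_j^{-2}=\infty$. For constant coefficients the last residual is $O(N^{-1/2})$, with the best constant found in [9]. These results rely on the decrease of the residual norms, which relative errors destroy. For the hybrid extragradient method, Monteiro and Svaiter [14] obtained the order $N^{-1/2}$ for the *best* of the first $N$ residuals, as well as ergodic estimates. Last-iterate rates are known for the classical extragradient method with a Lipschitz operator [6, 8]. We know of no earlier last-iterate rate that covers arbitrary errors within a fixed relative tolerance for general monotone problems.

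We leave Algorithms I and II unchanged and prove the following results for solvable problems. The hypotheses named here are stated in Section 2.

1. If the Bregman distance is symmetric up to a constant (H7), then boundedness of $\{\gamma_j\}$ in the weak convergence results of [11] can be replaced by the following condition (Theorem 5.3).

   **R:** $\sum_j\gamma_j^{-1}=\infty$, and there are $\Gamma,L>0$ such that $\sum_{j\in I}\gamma_j^{-1}\le L$ for every interval of integers $I$ on which $\gamma_j>\Gamma$.

   For example, R allows $\gamma_j$ to be constant when $j$ is a power of $2$, and of order $j$ otherwise.

2. Condition R is necessary. Every sequence bounded away from zero that violates R fails on some pseudomonotone problem in a Hilbert space satisfying all the other hypotheses of [11] (Theorem 5.4).

3. Under P4″, one of the three generalized monotonicity assumptions of [11], the undermonotonicity and weak upper semicontinuity assumptions are superfluous (Theorem 5.3). If moreover $B$ is a Hilbert space and the regularization is quadratic, the exact condition for both inexact methods is that of Brézis and Lions (Theorem 6.2).

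4. In that Hilbert setting, under P4″ and with $0<\inf\gamma_j\le\sup\gamma_j<\infty$, we have
$$\|v^N\|=O(N^{-1/2})\ \text{ for Algorithm I},\qquad \|v^N\|=O(N^{-(1-\sigma)/2})\ \text{ for Algorithm II}.$$
For every tolerance $\sigma\in(0,1)$, neither exponent can be improved (Theorems 6.4 and 6.5). In particular, the estimate of [14] does not extend to the last iterate.

Section 2 collects hypotheses and known facts. Section 3 studies the regularized problems under P4″, and Section 4 recalls the algorithms. Condition R is the subject of Section 5. The Hilbert space results are in Section 6.

## 2 Preliminary results

Let $g:B\to\mathbb R$ be convex and Gâteaux differentiable. Put
$$D(x,y)=g(x)-g(y)-\langle g'(y),x-y\rangle,\qquad \nu_g(x,t)=\inf\{D(y,x):\|y-x\|=t\},$$
$$Q(x,y)=D(x,y)+D(y,x)=\langle g'(x)-g'(y),x-y\rangle .$$
Conditions H1–H6 below are those of [11]. We assume H1–H5 throughout, and H6 and H7 only where stated.

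- **H1:** Each function $D(x,\cdot)$ has bounded level sets.
- **H2:** $\inf_{x\in C}\nu_g(x,t)>0$ whenever $C$ is bounded and $t>0$.
- **H3:** $g'$ is uniformly continuous on bounded sets.
- **H4:** $g'(B)=B^*$.
- **H5:** $g(x)-r\|x-z\|\to\infty$ as $\|x\|\to\infty$, for all $z\in K$ and $r\ge0$.
- **H6:** If sequences $\{y^j\},\{z^j\}\subset K$ have distinct weak limits $y,z$, then $\liminf_j|\langle g'(y^j)-g'(z^j),y-z\rangle|>0$.
- **H7:** There is $c\ge1$ such that $D(x,y)\le cD(y,x)$ for all $x,y\in B$.

Condition H7 says that the symmetry coefficient of [1] is positive. It holds for $\frac12\|\cdot\|^2$ in Hilbert spaces. It also holds for $\frac1p\|\cdot\|_p^p$ in $\ell_p$ and $L^p$, $1<p<\infty$. Indeed, for the scalar function $|t|^p/p$, the quotient $D(a,b)/D(b,a)$ is homogeneous of degree zero, is continuous off the diagonal, and tends to $1$ at the nonzero diagonal points. It is therefore bounded, and we can sum or integrate. Thus H7 holds in all the examples for which H6 is verified in [11].

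**Proposition 2.1** ([10, Propositions 4 and 5], [5, pp. 18 and 70]).

i) *If $D(y^j,x^j)\to0$ and one of the two sequences is bounded, then $x^j-y^j\to0$.*

ii) *Both $g$ and $g'$ are bounded on bounded sets.*

iii) *$\nu_g(x,t)\ge t\,\nu_g(x,1)$ for $t\ge1$.*

iv) *$D(\cdot,x)$ has a unique minimizer on every nonempty closed convex set.*

By (ii) and H3, $D$ and $Q$ are uniformly continuous on bounded sets.

We use the following conditions on $f$.

- **P4** ($\theta$-undermonotonicity): $f(x,y)+f(y,x)\le\theta Q(x,y)$ on $K\times K$, where $\theta\ge0$.
- **P4\*** (pseudomonotonicity): $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **P4′:** $\min_i f(y^i,\sum_k\tau_ky^k)<0$ for every convex combination, with positive weights, of two or more distinct points of $K$.
- **P4″:** $\sum_i\tau_if(y^i,\sum_k\tau_ky^k)\le0$ for every convex combination of points of $K$.

The function $f$ is *monotone* if P4 holds with $\theta=0$. By P2, monotonicity implies P4″.

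**Proposition 2.2** ([11, Proposition 5.2]). *Under any one of P4′, P4″ and P4\*, we have $f(y,x^*)\le0$ for all $y\in K$ and $x^*\in S$.*

A sequence $\{y^j\}\subset K$ is *asymptotically solving* if $\liminf_jf(y^j,y)\ge0$ for every $y\in K$.

## 3 Regularization of equilibrium problems

For $x\in K$ define
$$T(x)=\{v\in B^*: f(x,y)\ge\langle v,y-x\rangle\ \ \forall y\in K\},$$
and put $T(x)=\emptyset$ outside $K$. The zeros of $T$ are the points of $S$. Under P4,
$$\langle v-w,x-y\rangle\ge-\theta Q(x,y)\qquad(v\in T(x),\ w\in T(y)),\tag{1}$$
and $T+\gamma g'$ is onto for $\gamma>\theta$ by [11, Proposition 3.1]. We show that P4″ gives both properties with $\theta=0$. The proof of surjectivity adapts the classical argument for monotone bifunctions [2].

**Proposition 3.1.** *Assume P4″.*

i) *If $v\in T(x)$ and $y\in K$, then $f(y,x)\le\langle v,x-y\rangle$. In particular, $T$ is monotone.*

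ii) *$T+\gamma g'$ is onto for every $\gamma>0$.*

iii) *If $w^j\in T(y^j)$, $w^j\to0$ strongly and $y^j\to x$ weakly, then $x\in S$.*

*Proof.* i) Let $z=\tau x+(1-\tau)y$ with $0<\tau<1$. We have $\tau f(x,z)+(1-\tau)f(y,z)\le0$ and $f(x,z)\ge(1-\tau)\langle v,y-x\rangle$. Hence $f(y,z)\le\tau\langle v,x-y\rangle$. Let $\tau\to1$ and use P2. If $w\in T(y)$, then $\langle w,x-y\rangle\le f(y,x)$, which gives monotonicity.

ii) Fix $q\in B^*$ and put $h=\gamma g-q$. For $y\in K$, the set
$$G(y)=\{x\in K: f(y,x)+h(x)\le h(y)\}$$
is closed and convex. It is bounded by H5, since $f(y,\cdot)$ has a continuous affine minorant. So it is weakly compact. By P4″ and convexity of $h$, every convex combination of points $y^i\in K$ lies in some $G(y^i)$.

Fan's lemma [7] states that a family of compact sets with this covering property has a common point. Let $x$ be such a point. For $y\in K$ and $y_\tau=x+\tau(y-x)$, P1 and P2 give
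$$0\le(1-\tau)f(y_\tau,x)+\tau f(y_\tau,y)\le(1-\tau)[h(y_\tau)-h(x)]+\tau f(y_\tau,y).\tag{2}$$
Divide by $\tau$, let $\tau\downarrow0$ and use P3. This yields $f(x,y)+\langle h'(x),y-x\rangle\ge0$, that is, $q\in T(x)+\gamma g'(x)$.

iii) By (i) and weak lower semicontinuity of $f(y,\cdot)$, we have $f(y,x)\le0$ for all $y\in K$. Now argue as in (2) with $h=0$. ∎

## 4 The inexact proximal point methods

Fix $\sigma\in(0,1)$ and $x^0\in K$, and write $\lambda_j=\gamma_j^{-1}$. Given $x^j$, both methods of [11] select $\tilde x^j\in K$ and an error $e^j\in B^*$ such that
$$v^j:=\gamma_j[g'(x^j)-g'(\tilde x^j)]+e^j\in T(\tilde x^j).\tag{3}$$

**Algorithm I (projection method).** The error must satisfy
$$\lambda_j\|e^j\|_*\le\begin{cases}\sigma D(\tilde x^j,x^j)&\text{if }\|\tilde x^j-x^j\|<1,\\ \sigma\nu_g(x^j,1)&\text{otherwise.}\end{cases}\tag{4}$$
The point $x^{j+1}$ minimizes $D(\cdot,x^j)$ on $\{x:\langle v^j,x-\tilde x^j\rangle=0\}$.

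**Algorithm II (extragradient method).** The point $x^{j+1}$ is defined by $g'(x^{j+1})=g'(x^j)-\lambda_jv^j$, and the error must be such that
$$D(\tilde x^j,x^{j+1})\le\sigma D(\tilde x^j,x^j).\tag{5}$$

Both algorithms admit the *exact* step $e^j=0$, $x^{j+1}=\tilde x^j$. If $v^j=0$, then $\tilde x^j\in S$ and one may stop. To avoid a separate case, we let the iteration continue with $x^{j+1}=x^j$.

Put $\Delta_j=D(\tilde x^j,x^j)-D(\tilde x^j,x^{j+1})$.

**Lemma 4.1.** *For either algorithm there are $t_j\ge0$ such that $g'(x^{j+1})=g'(x^j)-t_jv^j$ and*
$$D(y,x^{j+1})=D(y,x^j)+t_j\langle v^j,y-\tilde x^j\rangle-\Delta_j\qquad\forall y\in B.\tag{6}$$
*For Algorithm II, $t_j=\lambda_j$ and $\Delta_j\ge(1-\sigma)D(\tilde x^j,x^j)$. For Algorithm I, $\Delta_j=D(x^{j+1},x^j)$ and*
$$\lambda_j\|e^j\|_*\|\tilde x^j-x^j\|\le\sigma D(\tilde x^j,x^j).\tag{7}$$
*Under H7, $t_j\le\frac{1+c}{1-\sigma}\lambda_j$ in both cases.*

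*Proof.* Once $t_j$ is found, (6) holds because $D(y,x^{j+1})-D(y,x^j)$ is affine in $y$, with slope $t_jv^j$ and value $-\Delta_j$ at $\tilde x^j$. The claims for Algorithm II follow at once.

Consider Algorithm I. Inequality (7) follows from (4) and Proposition 2.1(iii). Together with (3), it gives
$$\lambda_j\langle v^j,x^j-\tilde x^j\rangle\ge(1-\sigma)D(\tilde x^j,x^j).\tag{8}$$
By (4) and (8), $v^j=0$ if and only if $\tilde x^j=x^j$. In that case take $t_j=\lambda_j$.

Otherwise let $t_j$ be the Lagrange multiplier of the projection. Taking $y=x^{j+1}$ in (6) gives $D(x^{j+1},x^j)=\Delta_j\le D(\tilde x^j,x^j)$. Moreover,
$$t_j\langle v^j,x^j-\tilde x^j\rangle=t_j\langle v^j,x^j-x^{j+1}\rangle=Q(x^{j+1},x^j).$$
The right side is nonnegative, and under H7 it is at most $(1+c)D(\tilde x^j,x^j)$. Comparison with (8) gives both bounds on $t_j$. ∎

## 5 Convergence analysis

### 5.1 Sufficiency of condition R

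We begin with the part of the analysis of [11] that does not need an upper bound on $\gamma_j$.

**Proposition 5.1.** *Assume $S\ne\emptyset$ and one of P4′, P4″, P4\*. For either algorithm and every $x^*\in S$, the sequence $D(x^*,x^j)$ is nonincreasing and $\sum_j\Delta_j\le D(x^*,x^0)$. Moreover, $\{x^j\}$ is bounded, and*
$$\tilde x^j-x^j\to0,\qquad x^{j+1}-x^j\to0,\qquad\lambda_jv^j\to0.$$

*Proof.* By Proposition 2.2, $\langle v^j,x^*-\tilde x^j\rangle\le f(\tilde x^j,x^*)\le0$. The first two claims follow from (6), and boundedness follows from H1.

For Algorithm II, $D(\tilde x^j,x^j)$ and $D(\tilde x^j,x^{j+1})$ tend to zero. Proposition 2.1(i) and H3 give the three limits.

For Algorithm I, $D(x^{j+1},x^j)\to0$, so $x^{j+1}-x^j\to0$. The sequence $\{\lambda_je^j\}$ is bounded by (4) and Proposition 2.1(ii). Using (3), the equality $\langle v^j,x^{j+1}-\tilde x^j\rangle=0$ and (7), we get
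$$\begin{aligned}D(x^{j+1},\tilde x^j)&=D(x^{j+1},x^j)-D(\tilde x^j,x^j)-\lambda_j\langle e^j,x^{j+1}-\tilde x^j\rangle\\&\le D(x^{j+1},x^j)+\lambda_j\|e^j\|_*\|x^{j+1}-x^j\|\to0.\end{aligned}$$
Thus $\tilde x^j-x^j\to0$. Then $\lambda_jv^j\to0$ by (3), (4) and H3. ∎

**Lemma 5.2.** *Under the assumptions of Proposition 5.1, suppose that there are $y^j\in K$ and $w^j\in T(y^j)$ such that*
$$x^j-y^j\to0,\qquad w^j\to0.\tag{9}$$
*Then $\{y^j\}$ is asymptotically solving. If P4″ holds, or if every $f(\cdot,y)$ is weakly upper semicontinuous, then all weak cluster points of $\{x^j\}$ lie in $S$. If H6 holds as well, then $\{x^j\}$ converges weakly.*

*Proof.* We have $f(y^j,y)\ge\langle w^j,y-y^j\rangle\to0$, which is the first claim. The sequences $\{x^j\}$, $\{\tilde x^j\}$ and $\{y^j\}$ have the same weak cluster points. These lie in $S$, by Proposition 3.1(iii) or by weak upper semicontinuity.

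If $p,p'$ are two of them, then $D(p,x^j)-D(p',x^j)$ converges. Hence $\langle g'(x^j),p-p'\rangle$ converges, and by H3 so does $\langle g'(\tilde x^j),p-p'\rangle$. Now H6 forces $p=p'$. ∎

**Theorem 5.3.** *Assume that $S\neq\emptyset$ and that one of the following holds:*

a) *$f$ satisfies P4″;*

b) *$f$ satisfies P4 and one of P4′, P4\*, and $\gamma_j>\theta$ for all $j$.*

*Assume also that either $\{\gamma_j\}$ is bounded, or R and H7 hold. Let $\{x^j\}$ be generated by Algorithm I or II.*

i) *There is an asymptotically solving sequence $\{y^j\}$ with $x^j-y^j\to0$. For bounded $\{\gamma_j\}$ one can take $y^j=\tilde x^j$.*

ii) *In case (a), all weak cluster points of $\{x^j\}$ solve $\mathrm{EP}(f,K)$. The same holds in case (b) if every $f(\cdot,y)$ is weakly upper semicontinuous.*

iii) *In the situation of (ii), H6 implies that $\{x^j\}$ converges weakly to a solution.*

*Proof.* By Lemma 5.2 it suffices to verify (9). For bounded $\{\gamma_j\}$, take $(y^j,w^j)=(\tilde x^j,v^j)$ and use Proposition 5.1.

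Assume R and H7. Inequality (1) holds in both cases, with $\theta=0$ in case (a). By R, the set $J=\{a:\gamma_a\le\Gamma\}$ is infinite. By Proposition 5.1, $v^a\to0$ along $J$. For $a\in J$ and $i>a$, put $E_i=D(\tilde x^a,x^i)$. Then
$$\langle v^i,\tilde x^a-\tilde x^i\rangle\le\langle v^a,\tilde x^a-\tilde x^i\rangle+\theta Q(\tilde x^a,\tilde x^i)\le\delta_a+\theta(1+c)E_i,$$
where
$$\delta_a=\sup_{i>a}\Big\{\|v^a\|_*\|\tilde x^a-\tilde x^i\|+\theta\,\big|Q(\tilde x^a,\tilde x^i)-Q(\tilde x^a,x^i)\big|\Big\}.$$
Proposition 5.1 and the uniform continuity of $Q$ on bounded sets show that $\delta_a\to0$ along $J$. By (6),
$$E_{i+1}\le[1+\theta(1+c)t_i]E_i+\delta_at_i.$$

For large $j$, let $a=a(j)$ be the largest element of $J$ smaller than $j$. By R and Lemma 4.1, $\sum_{a<i<j}t_i\le L':=(1+c)L/(1-\sigma)$. Iterating the last inequality, we obtain
$$D(\tilde x^a,x^j)\le e^{\theta(1+c)L'}\big[D(\tilde x^a,x^{a+1})+L'\delta_a\big].$$
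Since $a(j)\to\infty$, the right side tends to zero. By Proposition 2.1(i), (9) holds with $(y^j,w^j)=(\tilde x^{a(j)},v^{a(j)})$. ∎

This theorem contains Theorems 5.5, 5.8 and 6.8 of [11].

### 5.2 Necessity of condition R

**Theorem 5.4.** *Let $\theta>0$, and let $\{\gamma_j\}\subset(\theta,\infty)$ violate R. Then there is a solvable problem in a Hilbert space, with $g=\frac12\|\cdot\|^2$, such that $f$ satisfies P1–P4 (with this $\theta$) and P4\*, every $f(\cdot,y)$ is weakly continuous, and some exact proximal sequence has a strong cluster point outside $S$.*

*Proof.* Suppose first that $\sum\lambda_j^2<\infty$. Take $K=B=\mathbb C$, viewed as a real space, and $f(x,y)=\langle \mathrm ix,y-x\rangle$. Then $S=\{0\}$, whereas the exact sequence starting at $1$ satisfies
$$|x^j|^2=\prod_{i<j}(1+\lambda_i^2)^{-1}\ge \exp\Big(-\sum_i\lambda_i^2\Big)>0.\tag{10}$$

We may therefore assume $\sum\lambda_j=\infty$. As R fails, for all $\delta,L>0$ there is an interval $I$ with $\lambda_j<\delta$ on $I$ and $\sum_I\lambda_j>L$. By decreasing $\delta$, we can make $I$ start arbitrarily late. We will slow down a unitary flow so that it moves fast only during such intervals.

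*Step 1: the flow.* Let $\nu$ be the law of $\sum_{k\ge2}\beta_k/k!$, where the $\beta_k$ are independent and uniform on $\{0,1\}$. This is an atomless probability measure on $[0,1]$. Let $H=L^2(\nu;\mathbb C)$, viewed as a real Hilbert space, and define
$$(Mx)(\omega)=\mathrm i\omega x(\omega),\qquad (W_ux)(\omega)=e^{-\mathrm iu\omega}x(\omega).$$
On the support of $\nu$, the number $k!\,\omega$ is within $1/k$ of an integer. Hence $W_{2\pi k!}$ tends to the identity in norm.

Fix an orthonormal basis $\{b_k\}_{k\ge1}$ of $H$, and put $[x]=\sum_k2^{-k}|\langle x,b_k\rangle|\le\|x\|$. This norm induces the weak topology on bounded sets. Let $\mathcal C$ be the set of $\frac12$-Lipschitz functions $\xi:[0,1]\to\mathbb C$ with $\xi(0)=1$. It is compact in $H$ and does not contain $0$.

Wiener's theorem [12, Chapter VI] says that the Fourier transform of a finite atomless complex measure has mean square zero. Consequently $U^{-1}\int_0^U[W_ux]\,du\to0$ for each $x\in H$. Using finite nets, we get the same conclusion for the supremum of $[W_ux]$ over any compact set of points $x$. We apply this to $\{W_\tau\xi:|\tau|\le1,\ \xi\in\mathcal C\}$. Starting from $U_0=0$, we can then choose $U_n>U_{n-1}+2$ so that
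$$[W_u\xi]+e^{-u}\le r_n:=\min\{2^{-n-4},\tfrac12e^{-U_{n-1}-1}\}\qquad(|u-U_n|\le1,\ \xi\in\mathcal C).\tag{11}$$

*Step 2: the problem.* Let
$$K=\{p=(x,s)\in H\times\mathbb R:\|x\|\le1,\ 0\le s\le1\}.$$
Write $[p]=[x]+s$, $\mathcal Mp=(Mx,s)$ and $s_n=e^{-U_n}$. For parameters $\varepsilon_n\in[0,2]$, $n\ge1$, define
$$\ell(p)=\min\Big\{[p],\ \inf_{n\ge1}\big(\varepsilon_n+|s-s_n|+2([p]-r_n)_+\big)\Big\},$$
$$F(p)=\tfrac\theta8\,\ell(p)\mathcal Mp,\qquad f(p,p')=\langle F(p),p'-p\rangle.$$
The $n$-th term does not affect $\ell(p)$ if $\varepsilon_n=2$ or if $[p]\ge2r_n$.

The function $\ell$ is weakly continuous and $4$-Lipschitz, with values in $[0,2]$. Thus $F$ is $\theta$-Lipschitz, and P1–P4 hold. Since $\langle\mathcal Mp,p\rangle=s^2$, each $f(\cdot,p')$ is weakly continuous. Also $0\in S$.

If all $\varepsilon_n$ are positive, then $\ell(p)>0$ for $p\neq0$, because only finitely many terms matter at $p$. In that case $f(p,p')\ge0$ implies $\langle\mathcal Mp,p'-p\rangle\ge0$, and P4\* follows from the monotonicity of $\mathcal M$.

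*Step 3: the exact sequence.* The iterate $p^{j+1}$ is the unique fixed point of the contraction $p\mapsto P_K(p^j-\lambda_jF(p))$, where $P_K$ is the metric projection. It therefore depends continuously on $p^j$ and on each $\varepsilon_n$. Moreover,
$$p^{j+1}=(\mathrm{Id}+\mu_j\mathcal M)^{-1}p^j,\qquad\mu_j=\tfrac\theta8\lambda_j\ell(p^{j+1})\le\tfrac18\ell(p^{j+1})\le\tfrac14.\tag{12}$$
Indeed, the scalar equation for $\mu_j$ has a nonnegative solution by the intermediate value theorem. The resulting point lies in $K$ and is fixed by the contraction.

Write $p^j=(W_{u_j}\xi^j,e^{-u_j})$, and start from $u_0=U_1-1$ and $\xi^0=1$. Then
$$u_{j+1}=u_j+\log(1+\mu_j),\qquad\xi^j(\omega)=\prod_{i<j}\frac{e^{\mathrm i\omega\log(1+\mu_i)}}{1+\mathrm i\omega\mu_i}.$$
On $[0,1]$, the $i$-th factor has modulus at most $1$, and its derivative has modulus at most $2\mu_i^2$. Hence $\xi^j\in\mathcal C$ whenever $\sum_{i<j}\mu_i^2\le\frac14$. Note also that $\mu_j\le2(u_{j+1}-u_j)$.

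Call step $j$ *$n$-slow* if $|u_{j+1}-U_n|\le1$, and *$n$-fast* if $U_n+1<u_{j+1}<U_{n+1}-1$. Put $\delta_n=2^{-n-3}/(\theta U_{n+1})$.

*Claim.* Suppose that, among the first $m$ steps and for every $n$, each $n$-fast step has $\lambda_j\le\delta_n$. Then $\sum_{j<m}\mu_j^2\le\frac18$, and each $n$-slow step $j<m$ has $[p^{j+1}]\le r_n$.

We use induction on $m$. The bound for $m-1$ and (12) give $\sum_{j<m}\mu_j^2\le\frac18+\frac1{16}$. Thus $\xi^m\in\mathcal C$, and (11) gives the assertion about slow steps. Over the $n$-slow steps we have $\sum\mu_j\le5$ and $\mu_j\le r_n/8$. Over the $n$-fast steps we have $\sum\mu_j\le2U_{n+1}$ and $\mu_j\le\theta\delta_n/4$. So each of the two groups contributes at most $2^{-n-4}$ to $\sum\mu_j^2$. Summing over $n$ proves the claim.

*Step 4: choice of the parameters.* For $e^{-U_{n+1}+1}\le s\le e^{-U_n-1}$, we have $\ell(p)\ge c_n$, where $c_n>0$ does not depend on the parameters. Put $L_n=16U_{n+1}/(\theta c_n)$. We construct $\varepsilon_n>0$ and an interval $I_n$, with first element $a_n$, such that
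$$\lambda_j\le\delta_n\ \text{ on }I_n,\qquad\sum_{j\in I_n}\lambda_j>L_n,\qquad u_{a_n}=U_n+1,\tag{13}$$
whatever the values of $\varepsilon_{n+1},\varepsilon_{n+2},\dots$

If (13) holds, then by (12) the sum of $\lambda_j$ over the indices $j\ge a_n$ with $u_{j+1}\le U_{n+1}-1$ is at most $L_n$. Hence all $n$-fast steps belong to $I_n$.

Suppose that the choices have been made for all indices below $n$. Temporarily set the parameters with index above $n$ equal to $2$, and let $\varepsilon_n$ vary.

If $\varepsilon_n=0$, then $u_j<U_n$ for all $j$. Otherwise, let $j$ be the first index with $u_{j+1}\ge U_n$. This step is $n$-slow, and the claim gives $[p^{j+1}]\le r_n$. Therefore
$$e^{-u_j}-e^{-u_{j+1}}=\mu_je^{-u_{j+1}}\le\ell(p^{j+1})\le s_n-e^{-u_{j+1}},$$
which contradicts $u_j<U_n$.

If $\varepsilon_n=2$, then $\ell(p)\ge\min\{s,\varepsilon_1,\dots,\varepsilon_{n-1}\}$. Since $\sum\lambda_j=\infty$, it follows that $u_j\to\infty$.

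Choose $I_n$ with the first two properties in (13), starting so late that $u_{a_n}>U_n+1$ when $\varepsilon_n=2$. By continuity, some $\varepsilon_n\in(0,2)$ gives $u_{a_n}=U_n+1$. The later parameters do not affect $\ell$ where $s\ge e^{-U_n-1}$, because $2r_m\le e^{-U_n-1}$ for $m>n$. By uniqueness of the steps, they do not affect $p^0,\dots,p^{a_n}$. This completes the construction.

*Step 5: conclusion.* The claim now applies to all steps. Thus $\xi^j\in\mathcal C$ for all $j$ and $u_{j+1}-u_j\to0$, while $u_j\to\infty$ by (13). Choose $j_k$ with $u_{j_k}-2\pi k!\to0$. By compactness of $\mathcal C$, a subsequence of $\{p^{j_k}\}$ converges strongly to some $p=(\xi,0)\in K$ with $\xi\ne0$. As $M$ is injective, the point $p'=(-M\xi,0)\in K$ satisfies
$$f(p,p')=-\tfrac\theta8\,\ell(p)\|M\xi\|^2<0.$$
Hence $p\notin S$. ∎

In particular, no sequence with $\gamma_j\to\infty$, however slowly, works for all the problems considered in [11].

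## 6 The Hilbert space case under P4″

In this section $B$ is a Hilbert space, $g=\frac12\|\cdot\|^2$, $f$ satisfies P4″, and $S\ne\emptyset$. All solvable monotone problems are included. By Proposition 3.1, $T$ is monotone and $\mathrm{Id}+tT$ is onto for every $t>0$. We write
$$\rho=\operatorname{dist}(x^0,S),\qquad d^j=\tilde x^j-x^j.$$
We repeatedly use the implication
$$\langle p-a,b-p\rangle\ge0\ \Longrightarrow\ \|p\|^2\le\|a\|^2+\|b\|^2,\tag{14}$$
which follows from the identity $2\langle p-a,b-p\rangle=\|a\|^2+\|b\|^2-\|p\|^2-\|p-a-b\|^2$.

### 6.1 The condition of Brézis and Lions

Put $\sigma_j=\frac14\min\{1,\|d^j\|^2\}$ for Algorithm I, and $\sigma_j=\sigma$ for Algorithm II.

**Lemma 6.1.** *For both algorithms,*
$$\|\tilde x^j-x^{j+1}\|^2\le\sigma_j\|d^j\|^2,\qquad\tfrac23\lambda_j\le t_j\le2\lambda_j,\qquad\sum_j(1-\sigma_j)\|d^j\|^2\le\rho^2.\tag{15}$$
*Moreover, whenever $w\in T(y)$,*
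$$\|x^{j+1}-y\|^2\le\|x^j-y-t_jw\|^2+\sigma_j\|d^j\|^2-\|d^j+t_jw\|^2.\tag{16}$$

*Proof.* The first two claims in (15) need proof only for Algorithm I with $v^j\neq0$. There, (4) gives $\lambda_j\|e^j\|\le\sqrt{\sigma_j}\|d^j\|$. The point $x^{j+1}$ is the projection of $\tilde x^j$ onto the line $x^j+\mathbb Rv^j$, and this line contains $\tilde x^j-\lambda_je^j$. The first claim follows.

Next, $\|\lambda_jv^j+d^j\|^2\le\frac14\|d^j\|^2$ and $\langle v^j,d^j\rangle=-t_j\|v^j\|^2$. The latter implies $\|d^j\|\ge t_j\|v^j\|$. Hence $\lambda_j^2-2\lambda_jt_j+\frac34t_j^2\le0$, which is the second claim. The third follows from the first and Proposition 5.1.

Finally, (6) and monotonicity of $T$ give
$$\|x^{j+1}-y\|^2\le\|x^j-y\|^2+2t_j\langle w,y-x^j-d^j\rangle-(1-\sigma_j)\|d^j\|^2.$$
This is (16) with the squares expanded. ∎

The proof of the next theorem compares the iterates with exact trajectories, a standard device for perturbed evolutions. Inequality (16) makes square summability of $\{d^j\}$ enough for this comparison.

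**Theorem 6.2.** *If $\sum\gamma_j^{-2}=\infty$, every sequence generated by Algorithm I or II converges weakly to a solution. If $\sum\gamma_j^{-2}<\infty$, this fails for a monotone problem in the plane.*

*Proof.* The second claim is the classical example (10).

Assume $\sum\lambda_j^2=\infty$. By (15), $\sum\|d^j\|^2<\infty$ and $t_j\|v^j\|\le2\|d^j\|$. Hence $\liminf_k\|v^k\|=0$.

Fix $k$ and put $(y^{k+1},w^{k+1})=(\tilde x^k,v^k)$. For $j>k$, define $y^{j+1}$ and $w^{j+1}\in T(y^{j+1})$ by
$$y^{j+1}+t_jw^{j+1}=y^j.$$
Monotonicity and (14) with $b=0$ give $\|w^{j+1}\|\le\|w^j\|$. By (16), $\|x^{j+1}-y^{j+1}\|^2\le\|x^j-y^j\|^2+\|d^j\|^2$. Therefore
$$\|x^j-y^j\|^2+\|w^j\|^2\le\sum_{i\ge k}\|d^i\|^2+\|v^k\|^2\qquad(j>k).$$
The right side can be made arbitrarily small by the choice of $k$. So the distance from $(x^j,0)$ to the graph of $T$ tends to zero, and Lemma 5.2 applies. ∎

### 6.2 Rates for the last iterate

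For $A>0$, consider the following nonlinear analogue of Peetre's $K$-functional:
$$V_A(x)=\inf\{\|x-y\|^2+A\|w\|^2: y\in K,\ w\in T(y)\}.$$
It is nondecreasing in $A$, and $V_A(x^0)\le\rho^2$. The next lemma replaces the decrease of the residuals. Its proof pulls a comparison point slightly toward the current iterate, an idea used for subgradient methods by Zamani and Glineur [20]. We combine that pull with an exact resolvent step.

**Lemma 6.3.** *Let $A>0$ and $A'=A+t_j^2/(1-\sigma_j)$. Then*
$$V_A(x^{j+1})\le\Big(1-\frac{t_j^2}{A'}\Big)V_{A'}(x^j).$$

*Proof.* Write $x=x^j$, $t=t_j$ and $\varepsilon=t^2/A'\in(0,1)$. Given $w\in T(y)$, choose $y^+$ and $w^+\in T(y^+)$ such that
$$y^++tw^+=y+\varepsilon(x-y).$$
Monotonicity gives $\langle w^+-w,\frac\varepsilon t(x-y)-w^+\rangle\ge0$. By (14),
$$A'\|w^+\|^2\le A'\|w\|^2+\varepsilon\|x-y\|^2.\tag{17}$$
For any $b\in B$, the maximum over $d$ of $\sigma_j\|d\|^2-\|d+b\|^2$ equals $\frac{\sigma_j}{1-\sigma_j}\|b\|^2$. Hence (16), applied to $(y^+,w^+)$, yields
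$$\|x^{j+1}-y^+\|^2\le(1-\varepsilon)^2\|x-y\|^2+\frac{\sigma_jt^2}{1-\sigma_j}\|w^+\|^2.$$
Since $A+\sigma_jt^2/(1-\sigma_j)=A'-t^2=(1-\varepsilon)A'$, we obtain from (17)
$$\begin{aligned}\|x^{j+1}-y^+\|^2+A\|w^+\|^2&\le(1-\varepsilon)\big[(1-\varepsilon)\|x-y\|^2+A'\|w^+\|^2\big]\\&\le(1-\varepsilon)\big[\|x-y\|^2+A'\|w\|^2\big].\end{aligned}$$
Take the infimum over $(y,w)$. ∎

**Theorem 6.4.** *Assume $\gamma_j\ge\underline\gamma>0$ for all $j$, and put*
$$\Lambda_N=\sum_{j<N}\Big(\frac{\underline\gamma}{\gamma_j}\Big)^2,\qquad C_\sigma=\frac{1+\sqrt\sigma}{1-\sqrt\sigma}.$$
*Then, for every $N\ge1$:*

i) *Algorithm I satisfies $\|v^N\|\le4C_\sigma\gamma_N\,\rho\,e^{\rho^2/6}\,\Lambda_N^{-1/2}$.*

ii) *Algorithm II satisfies $\|v^N\|\le2C_\sigma\gamma_N\,\rho\,\Lambda_N^{-(1-\sigma)/2}$.*

*If $\{\gamma_j\}$ is also bounded, these bounds are $O(N^{-1/2})$ and $O(N^{-(1-\sigma)/2})$, respectively.*

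*Proof.* We first bound the residual in terms of $V$. For both algorithms, $\lambda_Nv^N=\lambda_Ne^N-d^N$ and $\lambda_N\|e^N\|\le\sqrt\sigma\|d^N\|$. For $w\in T(y)$, monotonicity gives
$$\big\langle d^N-(y-x^N),\ \lambda_N(e^N-w)-d^N\big\rangle\ge0.$$
By (14) and the triangle inequality in $B\times B$,
$$\|d^N\|\le\big(\|x^N-y\|^2+\lambda_N^2\|w\|^2\big)^{1/2}+\sqrt\sigma\|d^N\|.$$
It follows that
$$\|v^N\|\le C_\sigma\gamma_NV_a(x^N)^{1/2}\qquad\text{for all }a\ge\lambda_N^2.\tag{18}$$

Put $a_j=t_j^2/(1-\sigma_j)$. Take $a=\frac{16}3\underline\gamma^{-2}$ for Algorithm I, and $a=\underline\gamma^{-2}/(1-\sigma)$ for Algorithm II. In both cases $a_j\le a$ and $\lambda_N^2\le a$. Define $A_N=a$ and $A_j=A_{j+1}+a_j$ for $j<N$. Lemma 6.3 gives
$$V_a(x^N)\le\rho^2\prod_{j<N}\Big(1-(1-\sigma_j)\frac{a_j}{A_j}\Big).\tag{19}$$

i) The $j$-th factor equals $(A_{j+1}+\sigma_ja_j)/A_j$, which is at most $(1+\sigma_j)A_{j+1}/A_j$. By (15), $\sum\sigma_j\le\rho^2/3$ and $A_0\ge\frac49\sum_{j<N}\lambda_j^2=a\Lambda_N/12$. So the product in (19) is at most $12e^{\rho^2/3}/\Lambda_N$.

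ii) Since $A_j\le A_{j+1}+a$ and $A_0=a(1+\Lambda_N)$,
$$\sum_{j<N}\frac{a_j}{A_j}\ge\int_{A_N}^{A_0}\frac{dt}{t+a}=\log\frac{2+\Lambda_N}2.$$
Using $1-t\le e^{-t}$, we see that the product in (19) is at most $(2/\Lambda_N)^{1-\sigma}$.

In both cases, (18) finishes the proof. ∎

Since $f(\tilde x^N,y)\ge-\|v^N\|\,\|y-\tilde x^N\|$ for all $y\in K$, this quantifies, in the present setting, the asymptotic solving property of [11].

For an application, let $F:B\to B$ be monotone and $L$-Lipschitz. As noted in [17], Tseng's method [19] for the variational inequality of $F$ on $K$, with step $\lambda<1/L$, is an instance of Algorithm II. Here $e^j=F(\tilde x^j)-F(x^j)$ and $\sigma=\lambda^2L^2$. When a solution exists, its last residual is therefore $O(N^{-(1-\lambda^2L^2)/2})$. We do not claim optimality for this particular choice of errors.

### 6.3 Optimality of the exponents

**Theorem 6.5.** *Let $\gamma_j=1$ for all $j$, and let $\sigma\in(0,1)$. There is $c_\sigma>0$ with the following property. For each $N\ge1$ and each algorithm, there are a Hilbert space $B=K$, an injective skew-adjoint operator $M$ with $\|M\|\le\sqrt3$, and a run for $f(x,y)=\langle Mx,y-x\rangle$ with $\rho=1$, such that*
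$$\|v^N\|\ge\tfrac12N^{-1/2}\ \text{ for Algorithm I},\qquad\|v^N\|\ge c_\sigma N^{-(1-\sigma)/2}\ \text{ for Algorithm II}.$$

*Proof.* Such an $f$ is monotone, with $T=M$ and $S=\{0\}$. For Algorithm I, use exact steps with $B=\mathbb C$, $M=\mathrm i/\sqrt N$ and $x^0=1$, a standard example (cf. [9]). Then $\|v^N\|^2=N^{-1}(1+1/N)^{-N-1}\ge1/(4N)$.

Consider Algorithm II. Put $z_0=\sigma/N$ and $k=1/(1-\sigma)$. Let $m$ be a finite positive measure on $[z_0,3]$, chosen below. Let $B=L^2(m;\mathbb C)$, viewed as a real space, and let $M$ be multiplication by $\mathrm i\sqrt z$. For $0\le j\le N$, write $n=N-j$ and define
$$y^j=z^{-1/2}(1-\mathrm i\sqrt z)^{-n},\qquad x^j=\big(1+k(n+1)z\big)y^j.$$
For $j<N$, put $\tilde x^j=(1+knz-\mathrm ik\sqrt z)y^j$ and $v^j=M\tilde x^j$. Direct calculation, using $k-1=\sigma k$, gives
$$x^{j+1}=x^j-v^j,\qquad\tilde x^j-x^j=-k(z+\mathrm i\sqrt z)y^j,\qquad\tilde x^j-x^{j+1}=\mathrm ik\sqrt z\,(nz-\sigma)y^j.$$
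Thus (3) holds with $e^j=\tilde x^j-x^{j+1}$. Condition (5) for $j<N$ becomes
$$\int h_n\,dm\le0\quad(1\le n\le N),\qquad h_n(z)=\frac{(nz-\sigma)^2-\sigma(1+z)}{(1+z)^n}.\tag{20}$$

To find $m$, start from $dm_0=z^{\sigma-1}(1+z)^{-\sigma-2}dz$ on $(0,\infty)$. By the beta integral, the probability measure proportional to $(1+z)^{-n}dm_0$ has first moment $\frac\sigma{n+1}$ and second moment $\frac{\sigma(\sigma+1)}{n(n+1)}$. Under this measure, the numerator of $h_n$ has mean
$$\frac{n\sigma(\sigma+1)-(2n+1)\sigma^2}{n+1}-\sigma(1-\sigma)=-\frac\sigma{n+1}.$$
Hence $\int h_n\,dm_0<0$. Now let $m$ be the restriction of $m_0$ to $[z_0,3]$, plus an atom at $z_0$ of mass $3z_0^\sigma/(\sigma(1-\sigma))$. For $1\le n\le N$, the integral of $h_n$ changes as follows.

- Removing $(3,\infty)$ does not increase it, because there $(nz-\sigma)^2\ge(z-1)^2\ge1+z$.
- Removing $(0,z_0)$ increases it by at most $z_0^\sigma$, because $h_n\ge-\sigma$ and $m_0((0,z_0))\le z_0^\sigma/\sigma$.
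- Adding the atom decreases it by at least $z_0^\sigma$. Indeed, $0\le nz_0\le\sigma$ and $(1+z_0)^n\le3$, so $h_n(z_0)\le-\sigma(1-\sigma)/3$.

This proves (20), so the first $N$ steps are admissible. Continue with exact steps. Then $\tilde x^N=x^N/(1+\mathrm i\sqrt z)$, and
$$\|v^N\|^2=\int\frac{(1+kz)^2}{1+z}\,dm\ge m_0([1,3])>0.$$
On $[z_0,3]$ we have $z^{-1}\le N/\sigma$ and $(1+z)^{-N}\le e^{-Nz/3}$. Therefore
$$\|x^0\|^2\le\frac N\sigma\left[\int_0^\infty(1+2kNz)^2e^{-Nz/3}z^{\sigma-1}\,dz+\frac{3(1+2k)^2z_0^\sigma}{\sigma(1-\sigma)}\right]=C\,N^{1-\sigma},$$
where $C$ depends only on $\sigma$. Since $M$ is linear and (5) is homogeneous, we can divide the whole run by $\|x^0\|$. This gives the result. ∎

The loss in the exponent also occurs along a single run. Given positive numbers $\eta_N\to0$, choose an increasing sequence $\{N_i\}$ with $\sum_i\eta_{N_i}^2<\infty$. Take the orthogonal sum of the corresponding runs of Algorithm II, scaled by $\eta_{N_i}/c_\sigma$. Condition (5) is preserved under such sums. The resulting run satisfies $\|v^N\|\ge\eta_NN^{-(1-\sigma)/2}$ for infinitely many $N$.

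We have not determined whether H7 can be omitted from Theorem 5.3, nor the exact condition on $\{\gamma_j\}$ under P4″ outside the Hilbert setting.
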